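# The Cosine Schedule is Minimax-Optimal for Discrete Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask what the Fisher-Rao geometry of a discrete diffusion model says about the error of its sampler. We measure a schedule by its regret: the worst case, over all data distributions, of its discretisation error divided by that of the best schedule for the data. For masked diffusion on $N$ tokens, we show that the minimax regret is asymptotically $\Lambda/\sqrt{8\pi}$, where $\Lambda=\pi\sqrt N$ is the Fisher-Rao length of the probability path. The cosine schedule attains this value after a vanishing modification, no other limiting shape does, and adaptive decoding cannot improve on it. We prove the same upper bound, with a lower-order additive term, for every irreducible token-wise forward process, and show that it is sharp for uniform diffusion.

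**Keywords:** Discrete Diffusion Models, Information Geometry, Minimax Regret.

## 1. Introduction

Discrete diffusion models (Austin et al., 2021; Shi et al., 2024) produce $N$ tokens by reversing a corruption process in $T$ steps. Within a step the tokens are drawn independently. This discards their dependence, and the discretisation schedule determines how much is lost.

There are two accounts of how to choose the schedule. The first is geometric: move along the probability path at constant speed (Syed et al., 2022; Williams et al., 2024). Zhang and Syed (2025) showed that the Fisher-Rao metric of masked diffusion does not depend on the data, and that its geodesic is the cosine schedule of Nichol and Dhariwal (2021). Their argument does not involve the sampler, and they left the connection with sampling error open. The second account minimises the sampler's error directly (Lavenant and Zanella, 2025; Chen et al., 2025; Wainwright, 2026; Secchi and Zanella, 2026). Its optimal schedule depends on the data and is generally not the cosine schedule.

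In this work, we show that the first account is the minimax form of the second. For masked and uniform diffusion, the Fisher-Rao geodesic is the asymptotically unique schedule that loses least by not knowing the data, and the Fisher-Rao length determines how much it loses. The extension beyond masking rests on a sharp inequality: no data distribution has a macroscopic phase transition steeper than a Gaussian of unit Fisher-Rao width.

## 2. Background

**Discrete diffusion.** The data $x_0=(x_0^{(1)},\dots,x_0^{(N)})\sim q_0$ has tokens taking $m\ge2$ values. Each token is corrupted independently by a Markov chain with transition matrices $K_t$. We write $q_t$ for the law of $x_t$, and generation runs from time $b$ down to time $a$. We consider two settings.

- In *masked diffusion*, a token is intact with probability $\alpha_t$ and masked otherwise. Only the values of $\alpha_t$ on the schedule matter, so we take $\alpha_t=1-t$ and $[a,b]=[0,1]$.
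- In an *irreducible process*, $K_t=e^{tQ}$ for a fixed irreducible rate matrix $Q$, and $0<a<b<\infty$ are fixed. The main example is *uniform diffusion*, where $K_t=e^{-t}\mathbf I+(1-e^{-t})\mathbf 1\mathbf 1^\top/m$.

**Sampling error.** A $T$-step schedule $\mathcal T$ is a sequence $a=t_0\le\dots\le t_T=b$. The standard sampler starts from $q_b$. It passes from $t_i$ to $t_{i-1}$ by drawing each token independently from its exact conditional law given $x_{t_i}$. The Kullback–Leibler (KL) divergence from the true trajectory to the sampled one is
$$
\mathcal E(q_0,\mathcal T)=\sum_{i=1}^T\mathrm{TC}(x_{t_{i-1}}|x_{t_i}),\qquad \mathrm{TC}(x|y)=\sum_nH(x^{(n)}|y)-H(x|y).
$$
This is the usual factorisation error, and it bounds the KL error of the output. For a random schedule we take its mean.

For masked diffusion we also allow adaptive *decoders*. In each of $T$ rounds, a decoder sees the conditional laws of the masked tokens. It selects some masked positions, using its history and private randomness, and fills them independently from those laws. The last round selects all remaining positions. Confidence-based and entropy-based selection rules are of this form, and so are schedules.

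The error of a decoder is again the KL divergence between trajectories. It equals the expected sum of the conditional total correlations of the selected blocks in the *ideal run*, where tokens are read from a true sample (Ben-Hamu et al., 2025; Lavenant and Zanella, 2025).

**Information geometry.** Define
$$
g(t)=\max_x\sum_y\frac{(\partial_tK_t(x,y))^2}{K_t(x,y)},\qquad \ell=\int_a^b\sqrt{g(t)}\,dt,\qquad \Lambda=\ell\sqrt N .
$$
Then $Ng(t)$ is the largest value of the Fisher-Rao metric of $q_t$ over all $q_0$, attained at a point mass, and $\Lambda$ is the length of the path in this metric. Let $\lambda^*(dt)=\sqrt{g(t)}\,dt/\ell$. The geodesic $\varphi^*:[0,1]\to[a,b]$ is the quantile function of $\lambda^*$.

For masked diffusion, $g(t)=1/(t(1-t))$ and $\Lambda=\pi\sqrt N$. Here $\lambda^*$ is the arcsine law, and $t_i=\varphi^*(i/T)$ is the cosine schedule $\alpha_{t_i}=\cos^2(i\pi/2T)$ (Zhang and Syed, 2025).

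All limits below are taken as $N\to\infty$ with $T=T_N\to\infty$. A *Fisher-Rao schedule* is a random $T$-step schedule containing the points
$$
\varphi^*\big((i-U)/n\big),\quad i=1,\dots,n,\qquad U\sim\mathrm{Unif}[0,1],\quad n=(1-o(1))T .
$$
The other $o(T)$ points do not depend on the data, and serve only to treat the two ends of the path.

The *step distribution* of a schedule is the law of $t_i$ for $i$ uniform on $\{1,\dots,T\}$. For a decoder, it is the law of the masked fraction before a uniformly chosen round, when the data are independent fair bits. For masked schedules, the two notions have the same limits.

**Regret.** Let $\mathcal E_T^*(q_0)=\inf_{\mathcal T}\mathcal E(q_0,\mathcal T)$ be the error of the best $T$-step schedule chosen with full knowledge of $q_0$. The *regret* of a $T$-step schedule or decoder $\mathcal A$ is the least $R$ such that
$$
\mathcal E(q_0,\mathcal A)\le R\,\mathcal E_T^*(q_0)\quad\text{for every }q_0 .
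$$

**Intuition behind the result.** The error is roughly an integral of half the local step size against a density that records when dependence is resolved. Tuning pays when this density is concentrated. The sharpest possible peak is a Gaussian whose standard deviation is one unit of Fisher-Rao length, and a random code can place such a peak anywhere. Averaged over the peak, a tuned schedule takes steps of $\sqrt{8\pi}/T$ units, while the geodesic takes steps of $\Lambda/T$ units.

## 3. Main Results

We begin with masked diffusion. The proof is in Appendix A.2.

**Theorem 1.** *Consider masked diffusion with any $m\ge2$, and let $\Lambda=\pi\sqrt N$.*

1. *For all $N\ge2$ and $T\ge1$, the cosine schedule has regret at most $3\Lambda+9N/T$.*
2. *If $T/\log N\to\infty$, there are Fisher-Rao schedules with regret at most $(1+o(1))\Lambda/\sqrt{8\pi}$.*
3. *Suppose also that $T=o(N/\log N)$. If a sequence of $T$-step decoders has regret at most $(\kappa+o(1))\Lambda/\sqrt{8\pi}$, then every weak limit point $\lambda$ of their step distributions satisfies $\kappa\lambda\ge\lambda^*$. In particular $\kappa\ge1$, and $\kappa=1$ forces convergence to $\lambda^*$.*

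In this range of $T$, the minimax regret over all decoders is therefore $(1+o(1))\sqrt{\pi N/8}$. Part 3 also separates the cosine schedule from its common alternatives. The linear schedule has a uniform limiting step distribution. Equally spaced log-odds on $[1/N,1-1/N]$ give a limit supported on $\{0,1\}$. Neither limit dominates a positive multiple of the arcsine law, so both regrets are of larger order than $\Lambda$.

For other forward processes, the error is no longer a mixture of finitely many fixed profiles, as it is for masking. The same bound nevertheless holds. See Appendices A.3 and A.4 for the proofs.

**Theorem 2.** *For every irreducible process, there are Fisher-Rao schedules $\mathcal T^*$ such that, uniformly in $q_0$,*
$$
\mathcal E(q_0,\mathcal T^*)\le\frac{\Lambda}{\sqrt{8\pi}}\,\mathcal E_T^*(q_0)+o(N/T). \tag{1}
$$
*For fixed $\varepsilon>0$, the ratio $\mathcal E(q_0,\mathcal T^*)/\mathcal E^*_T(q_0)$ is at most $(1+o(1))\Lambda/\sqrt{8\pi}$, uniformly over all $q_0$ with $\mathrm{TC}(x_a|x_b)\ge\varepsilon N$.*

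**Theorem 3.** *Consider uniform diffusion with $T/\log N\to\infty$. Suppose random $T$-step schedules satisfy (1), uniformly in $q_0$, with $\kappa\Lambda$ in place of $\Lambda$. Then every weak limit point $\lambda$ of their step distributions satisfies $\kappa\lambda\ge\lambda^*$.*

For uniform diffusion, let $\bar\alpha_t=K_t(x,x)$ be the probability that a token has its original value, and write $\bar\alpha_t=\cos^2\theta_t$. Then $g=\dot{\bar\alpha}_t^2/(\bar\alpha_t(1-\bar\alpha_t))=4\dot\theta_t^2$, which gives the following.

**Corollary 4.** *For uniform diffusion with $T/\log N\to\infty$, the constant in (1) is optimal. The only limiting shape that attains it is the cosine schedule*
$$
\bar\alpha_{\varphi^*(s)}=\cos^2\big(\theta_a+s(\theta_b-\theta_a)\big).
$$

The closest earlier result is due to Wainwright (2026), who gives distributions on which tuning beats equally spaced log-odds by a factor $\sqrt N$, up to logarithms. Theorem 1 bounds the gain from tuning for every distribution, determines the minimax constant, and identifies the schedule that attains it. Xun and Price (2026) and Chen and Wang (2026) locate the critical windows of random codes up to logarithmic factors. Lemma 9 below is a converse that holds for all distributions with the sharp constant.

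There is also a classical parallel. The measure $\lambda^*$ is the Jeffreys prior, which is asymptotically least favourable in universal coding (Clarke and Barron, 1994). We borrow the idea of a vanishing boundary correction from Xie and Barron (1997).

## 4. Conclusion

We have shown that, for masked and uniform diffusion, the Fisher-Rao geodesic minimises the worst-case regret of the sampler, and that the Fisher-Rao length sets its value.

The results assume an exact denoiser. They concern the KL divergence between trajectories, which can exceed that between outputs. Our benchmark is the best time schedule: no schedule has finite regret against decoders with tuned block sizes, since these sample certain codes exactly (Chen et al., 2025). We have not determined whether (1) is sharp for other irreducible processes, and we leave Gaussian diffusion to future work.

## Appendix A. Proofs

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The constant in our results comes from
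$$
\Big(\int_{\mathbb R}\sqrt{\phi(z)}\,dz\Big)^2=\sqrt{8\pi}.
$$

### A.1. Three lemmas on schedules

The *lag* of a schedule is $w(t)=t-\max\{t_i:t_i\le t\}$. Adding points can only decrease it. If an interval $I$ overlaps $n$ steps in sets of positive length, then
$$
|\{t\in I:w(t)\le s\}|\le ns. \tag{2}
$$
The first two lemmas are forms of the square-root rule for optimal step sizes (Lavenant and Zanella, 2025; Wainwright, 2026), suited to densities that vary with $N$.

**Lemma 5.** *Let $\nu$ be a finite measure on $[a,b]$, and let $I_1,\dots,I_L$ be intervals with disjoint interiors. Suppose $\nu$ has density at most $f_l$ on a set $E_l\subset I_l$. Then every $T$-step schedule satisfies*
$$
\int w\,d\nu\ge\frac1{2(T+L-1)}\Big(\sum_l\frac{\nu(E_l)}{\sqrt{f_l}}\Big)^2 .
$$

**Proof.** Let $I_l$ overlap $n_l$ steps, so that $\sum_ln_l\le T+L-1$. By (2),
$$
\int_{E_l}w\,d\nu\ge\int_0^\infty(\nu(E_l)-n_lf_ls)_+\,ds=\frac{\nu(E_l)^2}{2n_lf_l}.
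$$
Sum over $l$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma 6.** *Fix $t_*\in(a,b)$, and let $\sigma$ be of order $N^{-1/2}$. Let $\nu_N$ be measures on $[a,b]$ whose images under $z=(t-t_*)/\sigma$ converge weakly to the standard normal law and have bounded second moments. If $T/\log N\to\infty$, there are $T$-step schedules with mesh $o(1)$ and*
$$
\int w\,d\nu_N\le(1+o(1))\frac{\sqrt{8\pi}\,\sigma}{2T}.
$$

**Proof.** Fix a small $\varepsilon>0$, and put $z_0=\varepsilon^{-2}$ and $n=\lfloor(1-6\varepsilon)T\rfloor$. On $[-z_0,z_0]$, use the endpoints and the quantiles of orders $(i-U)/n$ of the density proportional to $\sqrt\phi$. Uniformly on this interval,
$$
\mathbb E_Uw\le(1+o(1))\frac{\sigma\int\sqrt\phi}{2n\sqrt{\phi(z)}} .
$$
By weak convergence, the interval contributes at most $(1+o(1))\sqrt{8\pi}\,\sigma/(2n)$ for some value of $U$.

For $i\ge0$, cut each of the two intervals $2^iz_0\le\pm z\le2^{i+1}z_0$ into $\lceil\varepsilon2^{-i}T\rceil$ equal parts, and keep the points lying in $[a,b]$. This uses at most $4\varepsilon T+O(\log N)$ points. On these intervals,
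$$
w\le\frac{4^iz_0\sigma}{\varepsilon T}\le\frac{\varepsilon\sigma z^2}{T},
$$
so they contribute $O(\varepsilon\sigma/T)$.

Finally, add $\lceil\varepsilon T\rceil$ equally spaced points to control the mesh. For large $N$ there are at most $T$ steps. Let $\varepsilon\to0$ slowly. ∎

**Lemma 7.** *Suppose that random $T$-step schedules satisfy, for every $\tau<\infty$ and every compact interval $I\subset(a,b)$,*
$$
\limsup_N\int_I\mathbb E\min(Tw(t),\tau)\,dt\le\frac{\kappa\ell}2\int_Ig(t)^{-1/2}dt .
$$
*Then every weak limit point $\lambda$ of their step distributions satisfies $\kappa\lambda\ge\lambda^*$.*

**Proof.** Along the relevant subsequence, the expected number of steps overlapping $I$ is at most $T(\lambda(I)+o(1))$. By (2) and Jensen's inequality, the integral on the left is at least
$$
\int_0^\tau\big(|I|-s(\lambda(I)+o(1))\big)_+ds .
$$
Letting $N\to\infty$ and then $\tau\to\infty$ gives $|I|^2/\lambda(I)\le\kappa\ell\int_Ig^{-1/2}$. Hence $\kappa\lambda(I)\ge|I|\min_I\sqrt g/\ell$. Since $g$ is continuous, summing over short disjoint intervals proves the claim. ∎

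### A.2. Proof of Theorem 1

Let $h_k$ be the average of $H(x_0^{(n)}|x_0^{(S)})$ over sets $S$ of size $k$ and positions $n\notin S$. For $1\le k<N$, put $d_k=h_{k-1}-h_k\ge0$. Let $B_k\sim\mathrm{Beta}(N-k,k)$, which has mean $p_k=1-k/N$ and variance $\sigma_k^2=p_k(1-p_k)/(N+1)$. Then
$$
\mathcal E(q_0,\mathcal T)=N\sum_{k=1}^{N-1}d_k\,\mathbb E\,w(B_k). \tag{3}
$$
This is the information-profile formula of Lavenant and Zanella (2025) and Chen et al. (2025), averaged over block sizes; see also Wainwright (2026) and Secchi and Zanella (2026).

To check it, rank the tokens by decreasing masking time. The resulting order is uniform and independent of the block sizes. A block occupying ranks $i+1,\dots,j$ costs on average
$$
\sum_{r=i+1}^j(h_i-h_{r-1})=\sum_{k=i+1}^{j-1}(j-k)d_k .
$$
So the coefficient of $d_k$ is the expected number of tokens that follow rank $k$ in its block. If rank $k$ has masking time $t$, this expectation is $(N-k)w(t)/t$. Averaging over $t\sim\mathrm{Beta}(N-k+1,k)$ gives (3).

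Since $d_k\ge0$, the regret of a schedule is at most
$$
\max_k\frac{\mathbb E\,w(B_k)}{w_k^*},
$$
where $w_k^*$ is the infimum of $\mathbb E\,w(B_k)$ over all $T$-step schedules.

**Part 1.** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). The density of $B_k$ is log-concave, so Lemma 5 with $L=1$ gives
$$
w_k^*\ge\frac{\sigma_k}{2T}. \tag{4}
$$
Write $t=\sin^2\theta$. If the schedule contains the point $\sin^2(\theta-s)$ with $0\le s\le\theta$, then Taylor's theorem gives
$$
w(t)\le2s\sqrt{t(1-t)}+s^2. \tag{5}
$$
For the cosine schedule we can take $s\le\pi/(2T)$. By Jensen's inequality,
$$
\mathbb E\,w(B_k)\le\frac\pi T\sqrt{p_k(1-p_k)}+\frac{\pi^2}{4T^2}.
$$
Divide by (4) and use $\sigma_k\ge1/(\sqrt3N)$. The regret is at most
$$
2\pi\sqrt{N+1}+\frac{\sqrt3\,\pi^2N}{2T}\le3\Lambda+\frac{9N}T .
$$

**Part 2.** Let $\delta=\max\{(\log N/T)^{1/4},\,1/\log N\}$, so that $\delta\to0$. Use the offset cosine grid with $n=T-\lceil\delta T\rceil$ points. Add the grid that divides the range of
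$$
\log\frac{t+1/N}{1-t+1/N},\qquad t\in[0,1],
$$
into $\lceil\delta T\rceil$ equal parts. Each part has length $\Delta=O(\log N/(\delta T))=o(1)$. Put $\bar p_k=\min(p_k,1-p_k)\ge1/N$.

Suppose first that $\bar p_k\le\delta^3/\log^2N$. The added grid gives
$$
w(t)\le(e^\Delta-1)\big(\min(t,1-t)+1/N\big),
$$
so $\mathbb E\,w(B_k)\le4\Delta\bar p_k$. By (4),
$$
\frac{\mathbb E\,w(B_k)}{w_k^*}=O\big(T\Delta\sqrt{N\bar p_k}\big)=O(\sqrt{\delta N})=o(\Lambda).
$$

For all other $k$, both $N\bar p_k$ and $T\sqrt{\bar p_k}$ tend to infinity uniformly. Because of the random offset, the value of $s$ in (5) is dominated by a uniform variable on $[0,\pi/(2n)]$. Hence
$$
\mathbb E\,w(B_k)\le(1+o(1))\frac{\pi}{2T}\sqrt{p_k(1-p_k)} .
$$
By Stirling's formula, the density of $(B_k-p_k)/\sigma_k$ tends to $\phi$ locally uniformly, uniformly over these $k$. Apply Lemma 5 to a fixed partition of a bounded interval in this coordinate. Let $N\to\infty$, then refine the partition and enlarge the interval. This gives
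$$
w_k^*\ge(1-o(1))\frac{\sqrt{8\pi}\,\sigma_k}{2T}.
$$
The ratio of the last two bounds is $(1+o(1))\Lambda/\sqrt{8\pi}$.

**Part 3.** We use the observation of Chen et al. (2025) that a code looks uniform until its dimension is reached.

Run the decoder $\mathcal A$ on independent fair bits, and let $\emptyset=S_0\subset\dots\subset S_T$ be the revealed sets. The fractions $1-|S_j|/N$ form a random schedule, whose lag we call $w$.

Fix $t\in(0,1)$, and put $s=\lceil2\log_2N\rceil$ and $k=\lfloor N(1-t)\rfloor+s$. Independently of this run, draw $v_1,\dots,v_N$ uniformly and independently from $\mathbb F_2^k$. Let $q^v$ be the law of $(\langle v_n,\xi\rangle)_{n\le N}$ for $\xi$ uniform on $\mathbb F_2^k$.

Let $j$ be the last index with $|S_j|\le k-s$. Then $|S_{j+1}|-k\ge Nw(t)-s$. Conditionally on the run, the following event has probability at least $1-N2^{-s}$: the vectors indexed by $S_j$ are linearly independent, and no other $v_n$ lies in their span.

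The ideal run on $q^v$ can be generated by giving each revealed token a fresh fair bit, unless its vector lies in the span of those already revealed. Use the same bits and private randomness in both runs. On the event above, the runs agree until $S_{j+1}$ has been chosen. The block $S_{j+1}\setminus S_j$ then has fair marginals and conditional entropy at most $(k-|S_j|)\log2$. Its total correlation is therefore at least $(|S_{j+1}|-k)\log2$. It follows that
$$
\mathbb E_v\,\mathcal E(q^v,\mathcal A)\ge\big(N\,\mathbb E\,w(t)-s-1\big)\log2. \tag{6}
$$

We now bound the tuned error. A uniform vector lies in the span of $k-s$ others with probability at most $2^{-s}$. Also, $k+s$ uniform vectors fail to span $\mathbb F_2^k$ with probability at most $2^{-s}$. Hence the weights $\mathbb E_vd_l/\log2$ sum to at most $1$, and those with $|l-k|\le s$ sum to at least $1-2N^{-2}$.

The corresponding mixture of the laws of $B_l$ satisfies Lemma 6 with $t_*=t$ and $\sigma=(Ng(t))^{-1/2}$. Using that one schedule for every $v$, (3) gives
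$$
\mathbb E_v\,\mathcal E_T^*(q^v)\le(1+o(1))\,N\log2\;\frac{\sqrt{8\pi}\,\sigma}{2T}. \tag{7}
$$
Average the regret inequality over $v$, and insert (6) and (7). Since $Ts/N\to0$,
$$
\limsup_N\,T\,\mathbb E\,w(t)\le\frac{\kappa\ell}{2\sqrt{g(t)}}\qquad\text{for every }t\in(0,1).
$$
The reverse Fatou lemma gives the hypothesis of Lemma 7, which completes the proof. ∎

### A.3. Proof of Theorem 2

In this section, $C$ and the constants in $O(\cdot)$ depend only on $Q$, $a$ and $b$. Every $o(1)$ is uniform in $q_0$. The entries of $K_t$ are at least $1/C$ on $[a,b]$, and $g$ is positive and Lipschitz there. Write $H(t)=H(x_t)$ and
$$
S_t=\sum_n(\partial_t\log K_t)(x_0^{(n)},x_t^{(n)}).
$$
Given $x_0$, this score is a sum of independent, centred, bounded terms, with total variance at most $Ng(t)$.

We first express the error through a density. The argument uses the generalised EXIT functions of Méasson et al. (2009). Related formulas for product forward processes appear in Dmitriev et al. (2026).

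**Lemma 8.** *There is a continuous $\rho(u,v)\ge0$ on $[a,b]^2$ such that, writing $\rho(v)=\rho(v,v)$,*
$$
\mathcal E(q_0,\mathcal T)=\int_a^b\!\int_{v-w(v)}^v\rho(u,v)\,du\,dv,\qquad e^{-C|u-v|}\rho(v)\le\rho(u,v)\le e^{C|u-v|}\rho(v), \tag{8}
$$
$$
|H'|\le CN,\qquad|H''+\rho|\le CN,\qquad\int_a^b\rho\le CN,\qquad\rho\le CN^{3/2}. \tag{9}
$$

**Proof.** For a positive law $p$ on one token, the derivative of the entropy of $pK_s$ at $s=0$ is
$$
\Psi(p)=\sum_{y\ne z}Q(y,z)\,p(y)\log\frac{p(y)}{p(z)} .
$$
Its Hessian in the direction $\eta$ is
$$
\sum_{y\ne z}Q(y,z)\,p(y)\Big(\frac{\eta(y)}{p(y)}-\frac{\eta(z)}{p(z)}\Big)^2.
$$
By irreducibility, this is positive whenever $\eta\ne0$ has sum zero. Since $K_u$ is invertible, the functions $\Psi_u(p)=\Psi(pK_u)$ are uniformly strongly convex on the simplex, with Hessians Lipschitz in $u\in[a,b]$. Hence $e^{C|u-u'|}\Psi_u-\Psi_{u'}$ is convex.

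Let $x^{(-n)}$ denote all tokens except the $n$th, and let $P_{n,v}$ be the conditional law of $x_0^{(n)}$ given $x_v^{(-n)}$. Define
$$
G(u,v)=\partial_u\sum_nH(x_u^{(n)}|x_v^{(-n)})=\sum_n\mathbb E\,\Psi_u(P_{n,v}),\qquad\rho(u,v)=-\partial_vG(u,v).
$$
For $v'>v$ we have $P_{n,v'}=\mathbb E[P_{n,v}|x_{v'}^{(-n)}]$. So the mean of any convex function of $P_{n,v}$ is non-increasing in $v$. This proves $\rho\ge0$ and the inequalities in (8).

Differentiating in the time of one token at a time gives $H'(t)=G(t,t)$. The chain rule for entropy gives, for $s<t$,
$$
\begin{aligned}
\mathrm{TC}(x_s|x_t)&=H(t)-H(s)-\sum_n\big[H(x_t^{(n)}|x_t^{(-n)})-H(x_s^{(n)}|x_t^{(-n)})\big]\\
&=\int_s^t\big(G(u,u)-G(u,t)\big)\,du=\int_s^t\!\int_s^v\rho(u,v)\,du\,dv .
\end{aligned} \tag{10}
$$
Summing over steps proves (8). Since $|G|$ and $|\partial_uG|$ are at most $CN$, the first three bounds in (9) follow.

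For the last bound, let $Q_N$ be the generator of the whole sequence. Then $H'(t)=F(q_t)$, where
$$
F(p)=\sum_{y\ne y'}Q_N(y,y')\,p(y)\log\frac{p(y)}{p(y')}
$$
is convex and homogeneous of degree one on positive vectors. Let $\Gamma_t=\nabla F(q_t)$. When $y$ and $y'$ differ in one token, $q_t(y)/q_t(y')\le C$. Therefore
$$
|\Gamma_t|\le CN,\qquad H''(t)=\sum_y\Gamma_t(y)\,\partial_tq_t(y)=\mathbb E[\Gamma_t(x_t)S_t]. \tag{11}
$$
As $\mathbb E|S_t|\le C\sqrt N$, this gives $\rho\le CN^{3/2}$. ∎

The next lemma is the main step. Let $\gamma=\phi\circ\Phi^{-1}$, with $\gamma(0)=\gamma(1)=0$. This function is concave. For a standard normal $\xi$, the number $\gamma(p)$ is the largest value of $\mathbb E[\xi f(\xi)]$ over functions $0\le f\le1$ with mean $p$, and it is attained by the indicator of a half-line. The Cauchy–Schwarz inequality then gives $|\gamma(p)-\gamma(p')|\le\sqrt{|p-p'|}$.

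**Lemma 9.** *Fix a window $[c,c+\delta]\subset[a,b]$ with $\delta\le1$, and a compact interval $J$ in its interior. Put $M(t)=N^{-1}\int_c^t\rho$ and $M=M(c+\delta)$. For $N$ above a threshold independent of $q_0$, there is a set $\mathcal B$ with $\int_{\mathcal B}\rho=o(N)$ such that*
$$
\rho(t)\le N^{3/2}\Big[\sqrt{g(c)}\;M\gamma\Big(\frac{M(t)}M\Big)+C\sqrt\delta\Big]\qquad\text{for all }t\in J\setminus\mathcal B .
$$
*The first term is read as zero when $M=0$.*

**Proof.** We condition on a coarse version of the score, and show that the conditional mean of $\Gamma_t/N$ stays in an interval of length about $M$.

*Step 1: the side information.* Let $v(x_0)=\mathrm{Var}(S_c|x_0)/(Ng(c))\le1$. Take a standard normal $\xi$ and a standard Laplace variable $\zeta$, independent of each other and of the process. Set
$$
Z=\frac{S_c}{\sqrt{Ng(c)}}+\sqrt{1-v(x_0)}\,\xi+\frac{\zeta}{\sqrt N}.
$$
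By the central limit theorem, the law of $Z$ given $x_0$ tends to the standard normal law, uniformly in $x_0$.

Cut $\mathbb R$ into $L$ intervals of equal normal probability. Let $z_l$ be the conditional normal mean on the $l$th interval, and let $A$ be the index of the interval containing $Z$. Choose $L=L(\delta)$ so that $\mathbb E|Z-z_A|\le\sqrt\delta$ for large $N$. Uniformly in $x_0$, we have $\mathbb P(A=l|x_0)=1/L+o(1)$.

Given $A=l$, the process $(x_t)_{t\ge c}$ has the original transition law. Let $H_l(t)$ be the entropy of $x_t$ given $A=l$.

*Step 2: $H_l''\le CN$ on the window.* Changing one token of $x_c$ changes $S_c$ by $O(1)$. Because of the Laplace term, it changes $\mathbb P(A=l|x_0,x_c)$ by a factor of at most $C$, whatever $L$ is. So, given $A=l$, the conditional law of $x_c^{(n)}$ given $x_c^{(-n)}$ has entries at least $1/C$.

Averaging and applying $K_{u-c}$ gives the same bound for the law of $x_u^{(n)}$ given $x_v^{(-n)}$, for all $u,v$ in the window. Define $G_l$ as in Lemma 8, for the conditioned process started at time $c$. Then $|\partial_uG_l|\le CN$, while $\partial_vG_l\le0$ by convexity of $\Psi$. Since $H_l'(t)=G_l(t,t)$, the claim follows.

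*Step 3: $H_l=H+o(N)$ uniformly on the window.* Marton's (1986) inequality states that a product law $P$ on $N$ coordinates and any law $P'$ can be coupled with expected Hamming distance at most $\sqrt{N\,\mathrm{KL}(P'\|P)/2}$.

Given $x_0$, the law of $x_c$ is a product. After conditioning on $A=l$, it has density at most $2L$ with respect to that product. Moreover, conditioning on $A=l$ changes the law of $x_0$ by $o(1)$ in total variation. Hence the conditioned and unconditioned laws of $x_c$ can be coupled with expected Hamming distance $o(N)$. Letting equal tokens evolve together preserves this bound for $t\ge c$. Fano's inequality, applied to each token, proves the claim.

*Step 4: the range of $H_l'$.* For $t\in J$ and large $N$, Steps 2 and 3 and the bound $H''\le CN$ give
$$
H_l'(t)\le\frac{H_l(t)-H_l(c)}{t-c}+CN\delta\le H'(c)+O(N\delta).
$$
The same argument on $[t,c+\delta]$ gives $H_l'(t)\ge H'(c+\delta)-O(N\delta)$. By (9), $H'(c)-H'(t)=NM(t)+O(N\delta)$ throughout the window. Therefore
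$$
-C\delta\le\frac{H'(c)-H_l'(t)}N\le M+C\delta\qquad(t\in J). \tag{12}
$$

*Step 5: from $H_l'$ to $\Gamma_t$.* Put $e_l(t)=\mathbb E[\Gamma_t(x_t)|A=l]$ and $p_l=\mathbb P(A=l)$. Convexity and homogeneity of $F$ give $e_l\le H_l'$ and $\sum_lp_le_l=H'$. Hence
$$
\int_c^{c+\delta}\sum_lp_l(H_l'-e_l)\,dt=I(A;x_c)-I(A;x_{c+\delta})\le\log L,
$$
and every term of the integrand is non-negative.

Let $\mathcal B$ be the set where the integrand exceeds $N^{3/4}$. Its length is at most $N^{-3/4}\log L$, so $\int_{\mathcal B}\rho=o(N)$ by (9). Outside $\mathcal B$ we have $e_l=H_l'+o(N)$ for every $l$.

Fix $t\in J\setminus\mathcal B$. By (12), there are numbers $y_l\in[0,M]$ with
$$
y_l=\frac{H'(c)-e_l(t)}N+O(\delta),\qquad\frac1L\sum_ly_l=M(t)+O(\delta).
$$

*Step 6: conclusion.* Given $x_0$, the difference $S_t-S_c$ is a sum of independent centred terms. Each has variance $O(\delta)$, since a token jumps in the window with probability $O(\delta)$. So $\mathbb E|S_t-S_c|\le C\sqrt{N\delta}$. Also, $\xi$ and $\zeta$ are centred and independent of $(x_0,x_t)$. Using (9), (11) and $\sum_lz_l=0$,
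$$
\begin{aligned}
\frac{\rho(t)}{N^{3/2}\sqrt{g(c)}}&=-\frac1N\,\mathbb E[\Gamma_t(x_t)Z]+O(\sqrt\delta)\\
&=-\frac1N\sum_lp_lz_le_l(t)+O(\sqrt\delta)=\frac1L\sum_lz_ly_l+O(\sqrt\delta).
\end{aligned}
$$
The last average equals $\mathbb E[\xi y(\xi)]$ for a step function $0\le y\le M$ with mean $M(t)+O(\delta)$. By the properties of $\gamma$, it is at most $M\gamma(M(t)/M)+O(\sqrt{M\delta})$. Since $M\le C$, the lemma follows. ∎

**Proof of Theorem 2.** Fix a small $\varepsilon>0$. Let $\mathcal T^\varepsilon$ consist of the offset geodesic grid with $n=\lfloor(1-3\varepsilon)T\rfloor$ points, together with $\lceil\varepsilon T\rceil$ equal steps in each of $[a,a+\varepsilon^2]$ and $[b-\varepsilon^2,b]$. We show that
$$
\limsup_N\;\sup_{q_0}\;\frac TN\Big[\mathcal E(q_0,\mathcal T^\varepsilon)-\frac\Lambda{\sqrt{8\pi}}\mathcal E_T^*(q_0)\Big]\le C\varepsilon. \tag{13}
$$
Letting $\varepsilon\to0$ slowly then gives (1).

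Take any sequence of data distributions. By (9), we may pass to a subsequence along which $N^{-1}\rho(t)\,dt$ converges weakly to a finite measure $\nu$.

The schedule $\mathcal T^\varepsilon$ has mesh $O(1/T)$ and satisfies $\mathbb E\,w(t)\le(1+o(1))\ell/(2n\sqrt{g(t)})$. On the two end intervals, $w\le\varepsilon/T$. By (8),
$$
\limsup_N\frac TN\mathcal E(q_0,\mathcal T^\varepsilon)\le\frac\ell2\int_{(a,b)}g^{-1/2}d\nu+C\varepsilon .
$$
So (13) follows once we prove
$$
X:=\liminf_N\frac{2T}{\sqrt N}\,\mathcal E_T^*(q_0)\ge\sqrt{8\pi}\int_{(a,b)}g^{-1/2}d\nu. \tag{14}
$$

By (8), adding $\lceil\sqrt T\rceil$ equally spaced points to a schedule does not increase its error. Afterwards the error is $(1+o(1))\int\rho w$. Now take a bounded number of sets $E_l$, lying in intervals with disjoint interiors, with $\rho\le N^{3/2}f_l$ on $E_l$. Lemma 5 gives
$$
\frac{2T}{\sqrt N}\,\mathcal E_T^*(q_0)\ge(1-o(1))\Big(\sum_l\frac{N^{-1}\int_{E_l}\rho}{\sqrt{f_l}}\Big)^2. \tag{15}
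$$

*Case 1: the non-atomic part of $\nu$ has mass $2\beta>0$.* Fix a small $\eta>0$, and partition $[a,b]$ into windows of length at most $\eta^2$. At most $C/\eta$ of the closed windows have $\nu$-mass above $\eta$. Their total non-atomic mass tends to zero with the mesh, and we discard them. For a fine enough partition, the remaining windows contain intervals $J$, as in Lemma 9, whose interiors have total $\nu$-mass at least $\beta$.

Lemma 9 gives $\rho\le C\eta N^{3/2}$ on each $J\setminus\mathcal B$. By (15), $X\ge\beta^2/(C\eta)$. Since $\eta$ is arbitrary, $X=\infty$.

*Case 2: $\nu$ is purely atomic.* Take finitely many atoms $s_j\in(a,b)$, with masses $M_j$. Surround them by disjoint windows of length $\delta$ whose endpoints are not atoms. In each window, choose $J$ with $s_j$ in its interior.

Cut each window into $r$ intervals at times where $M(t)/M=i/r$. Let the sets $E_l$ be their intersections with $J\setminus\mathcal B$. The normalised mass omitted from the $j$th window is at most $\nu(\text{window})-M_j+o(1)$, which vanishes as $N\to\infty$ and then $\delta\to0$.

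Let $\gamma_i$ be the maximum of $\gamma$ on $[(i-1)/r,i/r]$. Taking these two limits in (15), with $f_l$ given by Lemma 9, we obtain
$$
X\ge\Big(\sum_j\frac{\sqrt{M_j}}{g(s_j)^{1/4}}\cdot\frac1r\sum_{i=1}^r\gamma_i^{-1/2}\Big)^2 .
$$
As $r\to\infty$, the inner average tends to $\int_0^1\gamma^{-1/2}=\int\sqrt\phi=(8\pi)^{1/4}$. Dropping the cross terms gives $X\ge\sqrt{8\pi}\sum_jM_j/\sqrt{g(s_j)}$. Exhausting the atoms proves (14).

For the last assertion of the theorem, suppose $\mathrm{TC}(x_a|x_b)\ge\varepsilon N$. Then $\int\rho\ge\varepsilon N/C$ by (8). Lemma 5 with $L=1$, together with (8) and (9), gives $\mathcal E_T^*(q_0)\ge\varepsilon^2\sqrt N/(CT)$. So the additive term in (1) is $o(\Lambda\,\mathcal E_T^*(q_0))$. ∎

### A.4. Proof of Theorem 3

We show that random codes attain the bound of Lemma 9 at any prescribed time. Let
$$
\iota_t=\sum_n\log\big(mK_t(x_0^{(n)},x_t^{(n)})\big).
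$$
Its terms are bounded, independent and identically distributed, with a law that does not depend on $x_0$. Let $\mu(t)$ and $V(t)$ be their mean and variance.

Both $\log K_t(x,y)$ and $\partial_t\log K_t(x,y)$ are affine functions of $\mathbf 1\{x=y\}$, with slopes of opposite signs. Their covariance is $\mu'(t)$. Hence
$$
\mu'(t)=-\sqrt{V(t)g(t)}<0. \tag{16}
$$

Fix $t_*\in(a,b)$, and put
$$
D=\log\lceil e^{N\mu(t_*)}\rceil,\qquad\sigma=(Ng(t_*))^{-1/2},\qquad M_*=|\mu'(t_*)|.
$$
Let $q_0$ be the empirical law of $e^D$ independent uniform sequences. A bar denotes the average over this codebook. Define
$$
f_N(z)=\frac{\sigma\,\bar\rho(t_*+\sigma z)}{NM_*},
$$
extended by zero where $t_*+\sigma z\notin[a,b]$. We prove that $f_N\to\phi$ in $L^1$, with bounded second moments.

*Step 1: mutual information.* Let
$$
\mathcal I(t)=I(x_0;x_t)=H(t)-N\log m+N\mu(t)\le D.
$$
A standard random-coding argument (compare Polyanskiy et al., 2010) gives
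$$
\big|\bar{\mathcal I}(t)-\mathbb E\min(D,\iota_t)\big|\le1. \tag{17}
$$
Indeed, $\bar{\mathcal I}(t)$ is the mean of $\iota_t-\log(m^Nq_t(x_t))$. Given the chosen codeword and $x_t$, the mean of $m^Nq_t(x_t)$ is at most $e^{\iota_t-D}+1$. Jensen's inequality yields
$$
\bar{\mathcal I}(t)\ge-\mathbb E\log(e^{-D}+e^{-\iota_t})\ge\mathbb E\min(D,\iota_t)-\log2 .
$$
Conversely, $\iota_t-\log(m^Nq_t(x_t))$ is at most $D$. It is therefore at most $\min(D,\iota_t)+1/(m^Nq_t(x_t))$, and the last term has mean one.

*Step 2: second moments.* For uniform diffusion the entropy of a token never decreases, so $G\ge0$. For $t\ge t_*$, (8) and (10) give
$$
\int_t^b(v-t)\rho(v)\,dv\le C\big(H(b)-H(t)\big)\le C\big(N\mu(t)-\mathcal I(t)\big).
$$
Convexity of $\Psi$ gives $G(t,a)\le-N\mu'(t)$. Hence
$$
\int_a^t\rho\le C\big(G(t,a)-G(t,t)\big)\le-C\,\mathcal I'(t).
$$
Integrating once, for $t\le t_*$ we obtain
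$$
\int_a^t(t-v)\rho(v)\,dv\le C\big(D-\mathcal I(t)\big).
$$
By (17), the codebook averages of the two final bounds are at most $C+C\,\mathbb E(\iota_t-D)_+$ and $C+C\,\mathbb E(D-\iota_t)_+$ respectively. By (16) and Hoeffding's inequality, each is at most
$$
C+C\sqrt N\,e^{-N(t-t_*)^2/C}
$$
on its own side of $t_*$. Integrating in $t$ gives $\int(v-t_*)^2\bar\rho(v)\,dv\le C$. Thus $\int z^2f_N(z)\,dz$ is bounded.

*Step 3: weak convergence.* By (16), (17) and the central limit theorem,
$$
\frac{\bar{\mathcal I}(t_*+\sigma z)-D}{\sqrt{NV(t_*)}}\longrightarrow\mathbb E\min(0,\xi-z)
$$
pointwise and locally boundedly in $z$, where $\xi$ is standard normal. The second derivative of the right side is $-\phi$. By (9) and (16), that of the left side is $-f_N+O(N^{-1/2})$. So $f_N\to\phi$ as distributions. Since $f_N\ge0$, Step 2 upgrades this to weak convergence of measures.

*Step 4: convergence in $L^1$.* Apply Lemma 9 to each codebook, on a window of length $\delta$ with $t_*$ in the interior of $J$. By Step 3, $\bar M\to M_*$ and $\bar M(t_*+\sigma z)\to M_*\Phi(z)$.

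The function $(M,M')\mapsto M\gamma(M'/M)$ is concave, so we may average the bound over codebooks. On any bounded interval, this writes $f_N$ as the sum of two non-negative functions. One has integral $o(1)$. The other is uniformly bounded and has pointwise upper limit at most $\phi+C\sqrt\delta$.

Since $\delta$ is arbitrary, $(f_N-\phi)_+\to0$ locally in $L^1$. Together with weak convergence, this gives $f_N\to\phi$ in $L^1$.

*Step 5: conclusion.* By Lemma 6 and (8),
$$
\overline{\mathcal E_T^*(q_0)}\le(1+o(1))\,NM_*\frac{\sqrt{8\pi}\,\sigma}{2T}.
$$
Now let $\mathcal T$ be the random schedule in the theorem. Fix $\tau<\infty$, and set $W(t)=\mathbb E\min(Tw(t),\tau)$ on $[a,b]$ and $W=0$ elsewhere. By (8) and Step 4,
$$
\overline{\mathcal E(q_0,\mathcal T)}\ge\frac{NM_*}T\Big(\int W(t_*+\sigma z)\phi(z)\,dz-o(1)\Big).
$$
Averaging the assumed inequality over codebooks therefore gives
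$$
\limsup_N\int W(t)\,\frac1\sigma\,\phi\Big(\frac{t-t_*}\sigma\Big)dt\le\frac{\kappa\ell}{2\sqrt{g(t_*)}}\qquad\text{for every }t_*\in(a,b).
$$
Integrate over $t_*$ in a compact interval $I\subset(a,b)$, using the reverse Fatou lemma. Since $g$ is continuous, the integral of the Gaussian kernel over $t_*\in I$ tends to $1$ for each $t$ in the interior of $I$. As $0\le W\le\tau$, we conclude that
$$
\limsup_N\int_IW(t)\,dt\le\frac{\kappa\ell}2\int_Ig(t)^{-1/2}dt .
$$
Lemma 7 now gives $\kappa\lambda\ge\lambda^*$. ∎
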